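# Ranking Mechanisms with a Limited Number of Losses per Item

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forums and tournaments keep their review cost low by withdrawing an item once it has lost $d$ times. We ask how accurately any such mechanism can rank $n$ items with i.i.d. scores. In the logistic (Bradley–Terry) model we show that every such mechanism, however it mixes thumbs, pairwise comparisons and multiway comparisons, can be simulated exactly from one gamma-distributed rating per item. Under mild tail conditions, and for $d\le\ln^2 n$, this bound is asymptotically attained on any fixed number of top positions by letting the winner stay on and counting eliminations.

For standard normal scores we compute the optimum. With logistic noise of scale $1/\alpha$ and $d=o(\ln n)$, the optimal champion has log-rank asymptotic to $\lambda-d\ln(1+\lambda/d)$, where $\lambda=\sqrt{2\ln n}/\alpha$. In that model the best item can be found with probability tending to one exactly when $d/\ln n\to\infty$. With Gaussian noise and $d=1$, the same rule picks an asymptotically optimal champion among pairwise mechanisms, and we give the limit law of its rank. The balanced knockout is suboptimal under both kinds of noise. Under logistic noise its winner's log-rank is asymptotically $\pi^2/(12\ln 2)$ times the optimum for $d=1$.

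**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval; G.3 Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** Elimination tournaments, paired comparisons, thumb ratings, comparison of experiments

## 1. INTRODUCTION

A forum that wants to surface its best posts can ask only a little work of its users. Das Sarma, Das Sarma, Gollapudi and Panigrahy [7] proposed a natural way to ration this work: compare posts in pairs, and keep reviewing a post until it loses. The rule costs one comparison per post and never drops a post that is still winning. They gave two schedules for it, a balanced knockout and a queue that pairs items with similar estimated scores, and left the analysis of both open. Their positive theorem concerns a different procedure, which compares items repeatedly with reference items of known percentile.

Three questions remain. (1) How good is the item that these tournaments put first? (2) How much better could any other schedule do, even if an item may lose several times? (3) Under the same limit on losses, are comparisons more informative than thumbs, and do multiway comparisons help?

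The second question is an optimization over all adaptive schedules and all ways of reading their results. In the logistic model it has a short answer. Allowing an item $d$ losses reveals no more than one independent noisy rating of that item, and a simple online schedule recovers the leading ratings almost exactly. This schedule makes no attempt to pair items of similar strength.

### Contributions and Outline

Sections 2–4 define the mechanisms, the objectives and the models. Section 5 states the following results.

1. In the logistic model, for every $n$ and every score vector, any mechanism allowing $d$ losses per item can be simulated from one gamma rating per item (Theorem 5.1).
2. For i.i.d. scores satisfying two tail conditions, and $d\le\ln^2n$, a winner-stays-on mechanism asymptotically matches these ratings on any fixed number of top positions. So does counting thumbs (Theorem 5.2).
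3. For normal scores and logistic noise, we find the first-order tradeoff between $d$ and the champion's log-rank, and the threshold for finding the best item (Theorem 5.3).
4. For normal scores and Gaussian noise, we find the optimal limit law of the champion's rank over pairwise mechanisms with $d=1$ (Theorem 5.4).
5. For normal scores and either noise, we locate the score of the knockout winner to within $o(1)$ (Theorem 5.5).

Section 6 contains the proofs, Section 7 discusses related work, and Section 8 concludes.

## 2. A TAXONOMY OF MECHANISMS

A *review* is a thumb rating of one item, a comparison of two items, or a multiway comparison in which the user picks one item from a set. An item suffers a *loss* when it gets a thumbs-down, or when it is shown in a comparison and not picked.

A **$d$-life mechanism** chooses reviews one after another and finally outputs an ordering of the items. It may use all earlier outcomes and private randomness, but it never again shows an item that has $d$ losses. The first item in its ordering is the *champion*, which need not be a survivor. We write $R$ for the champion's true rank, so $R=1$ means that the best item was found.

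We consider four examples.

1. **Knockout.** The balanced, unseeded bracket on $n=2^k$ items, with its winner as champion. Here $d=1$.
2. **Queue.** The head of a queue meets the queued item with the nearest score estimate, and the loser leaves [7]. Here $d=1$. The variants in [7] that recall withdrawn items are covered only if they cap the losses per item.
3. **Relay.** Item 1 is the first incumbent. Each new item is compared repeatedly with the incumbent until one of them has $d$ losses in total, and the other becomes the incumbent. An item's *tally* is the number of items it has eliminated. Items are ordered by tally.
4. **Thumb count.** Each item is rated until its $d$-th thumbs-down. Items are ordered by their numbers of thumbs-up.

Ties are broken arbitrarily.

## 3. DESIRABLE PROPERTIES

We use the four criteria of [7].

1. **Accuracy.** A *quality measure* $Q\in[0,1]$ is a function of the true ranks, listed in output order, that never decreases when two wrongly ordered items are exchanged. It has *depth* $k$ if it depends only on the first $k$ positions. Examples are the indicator of $R\le r$ and precision at $k$.
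2. **Bandwidth.** The relay uses fewer than $d$ comparisons per item on average. For $d=1$ it uses $n-1$ in all.
3. **Latency.** The relay reviews every item but the first on arrival. It needs no knowledge of $n$ or of the model.
4. **Fairness.** The relay withdraws no item before its $d$-th loss.

The rest of the paper concerns accuracy.

## 4. PRELIMINARIES

### 4.1 Probability models

The scores $X_1,\dots,X_n$ are i.i.d. copies of a variable $X$ with a density. "Normal scores" means $X\sim N(0,1)$. Given the scores, reviews are independent. Item $i$ beats item $j$ with probability $f(X_i-X_j)$ and gets a thumbs-up with probability $f(X_i)$. For a fixed $\alpha>0$ we consider both models of [7]:

- **Logistic:** $f(y)=1/(1+e^{-\alpha y})$. Put $w_i=e^{\alpha X_i}$. A multiway comparison of a set $S$ picks $i$ with probability $w_i/\sum_{j\in S}w_j$.
- **Erf:** $f(y)=\Phi(\alpha y)$, where $\Phi$ is the standard normal distribution function.

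Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants that may depend on the model and may change from line to line.

### 4.2 The rating benchmark

In the logistic model, let $G_1,\dots,G_n$ be gamma variables with shape $d$ and rate 1, independent of each other and of the scores. The *rating* of item $i$ is
$$V_i=w_iG_i .$$
Thus $\ln V_i=\alpha X_i+\ln G_i$ is a single noisy measurement of the score. The *benchmark* orders the items by decreasing rating. We write $R^*$ for the true rank of its first item.

The following lemma is a case of a classical result on ranking procedures [8]. We include its proof.

**LEMMA 4.1.** *Suppose the scores are i.i.d. and, given the scores, the $V_i$ are independent gamma variables with shape $d$ and rates $u(X_i)$, where $u$ is decreasing. Among randomized rules that see only $V$, sorting by decreasing $V_i$ maximizes the expectation of every quality measure.*

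### 4.3 Normal tails

Let $\varphi=\Phi'$, $\bar\Phi=1-\Phi$ and $h=\varphi/\bar\Phi$. We use the standard facts that $0<h'<1$ everywhere and that $z<h(z)<z+1$ for $z\ge0$. Define $b$ by $n\bar\Phi(b)=1$ and put $\theta=h(b)$. Both are $\sqrt{2\ln n}+o(1)$. Taylor's theorem gives, for all real $s$,
$$e^{\theta s-s^2/2}\le n\bar\Phi(b-s)\le e^{\theta s}.\tag{1}$$

For normal scores, the numbers $q_i=n\bar\Phi(X_i)$ are uniform on $[0,n]$. The smallest of them converge in law to the points $\rho_1<\rho_2<\cdots$ of a unit-rate Poisson process. The score corresponding to a fixed value $q>0$ is
$$x(q)=b-(\ln q+o(1))/b.\tag{2}$$

## 5. SCHEDULING REVIEWS WITH LIMITED LOSSES

We begin with a bound on all mechanisms, then show that it is attained, and then evaluate it. The proofs are in Section 6.

### 5.1 A limit for every mechanism

In the logistic model one can picture each item as holding $d$ lives of exponential length, which it spends while under review. The schedule decides how these lives are spent. The next theorem says that it cannot learn more than their total length.

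**THEOREM 5.1.** *In the logistic model, fix $n$, $d$ and a $d$-life mechanism using any of the three kinds of review. There is a randomized rule that sees only $V_1,\dots,V_n$ and, for every score vector, produces reviews, outcomes and a final ordering with exactly the same joint law as the mechanism. Consequently, for i.i.d. scores, the mechanism's expected quality is at most the benchmark's under every quality measure.* □

In particular, $\Pr(R\le r)\le\Pr(R^*\le r)$ for all $n$ and $r$.

### 5.2 Attaining the limit

In the relay, a strong item spends its lives a little at a time against ordinary newcomers. Its tally therefore measures its rating precisely.

**THEOREM 5.2.** *In the logistic model, suppose that $\mathbb E e^{2\alpha X}<\infty$ and that, for every $c>0$, $\Pr(X>x)\ge\exp(-e^{cx})$ for all large $x$. Let $1\le d\le\ln^2n$ and fix $k$. The relay can be coupled with the benchmark, on the same scores, so that w.h.p. they output the same first $k$ items in the same order. The same holds for the thumb count. Hence, for every quality measure of depth $k$, both are within $o(1)$ of the best $d$-life mechanism.* □

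Normal scores satisfy the hypotheses. Under these hypotheses, neither matching by strength nor multiway comparisons improve the limiting accuracy at the top. Thumbs are equally accurate there. What comparisons save is bandwidth, since the thumb count uses $d(1+\mathbb Ee^{\alpha X})$ reviews per item in expectation.

### 5.3 The value of a life

**THEOREM 5.3.** *Consider the logistic model with normal scores, and put*
$$\lambda=\frac{\sqrt{2\ln n}}{\alpha},\qquad J=\lambda-d\ln\Big(1+\frac\lambda d\Big).$$

*(a) If $d=o(\ln n)$, then $(\ln R^*)/J\to1$ in probability. Hence, for each $\epsilon>0$, every $d$-life mechanism has $\ln R\ge(1-\epsilon)J$ w.h.p., and the relay has $\ln R\le(1+\epsilon)J$ w.h.p.*

*(b) There are $d$-life mechanisms with $\Pr(R=1)\to1$ if and only if $d/\ln n\to\infty$.* □

For $d=o(\sqrt{\ln n})$ we have $J\sim\lambda$, so double or triple elimination leaves the leading term unchanged. For $\sqrt{\ln n}\ll d\ll\ln n$, the optimal rank is $n^{(1+o(1))/(\alpha^2d)}$.

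The accuracy goal of [7] is a small multiplicative error in every rank, which requires getting the first item right. In this model the goal is out of reach for the queue, and for every mechanism with bounded $d$.

### 5.4 The erf model

Let $E_1,E_2,\dots$ be independent unit exponentials, independent of the Poisson points $\rho_j$. For $\kappa>0$, let $N_\kappa$ be the index $j$ that maximizes $E_j\rho_j^{-\kappa}$. It exists and is unique almost surely, because these numbers are distinct and tend to zero.

**THEOREM 5.4.** *Consider the erf model with normal scores and $d=1$. Put $\kappa=\alpha^2/(1+\alpha^2)$.*

*(a) For each fixed $r$, every one-life mechanism using only pairwise comparisons has $\Pr(R\le r)\le\Pr(N_\kappa\le r)+o(1)$, uniformly over mechanisms.*

*(b) For the relay, $R$ converges in law to $N_\kappa$.*

*(c) If $\alpha<1$, the thumb count has bounded expected bandwidth, and its $R$ converges in law to $N_{\alpha^2}$. Moreover, $\Pr(N_{\alpha^2}=1)>\Pr(N_\kappa=1)$.* □

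So the optimal probability of finding the best item with these pairwise mechanisms tends to a constant strictly between 0 and 1. When $\alpha<1$, thumbs beat all of them. This is consistent with the negative result for thumbs in [7], which concerns $\alpha>1$.

### 5.5 The knockout

In a knockout, the survivors of the late rounds are nearly equal, so their matches are nearly coin flips. The next theorem gives the cost of this.

**THEOREM 5.5.** *In either model, with normal scores and $n=2^k$, put*
$$C_f=\int_0^\infty\log_2\frac1{f(y)}\,dy .$$
*The score of the knockout winner is $\sqrt{2\ln n}-C_f+o(1)$ in probability, and $(\ln R)/\sqrt{2\ln n}\to C_f$ in probability. In the logistic model, $C_f=\pi^2/(12\alpha\ln2)$.* □

For normal scores and one-life pairwise mechanisms, the results are as follows.

| | Logistic | Erf |
|---|---|---|
| Knockout | $\ln R\sim\frac{\pi^2}{12\ln2}\lambda\approx1.187\lambda$ | $\ln R\sim\alpha C_f\lambda\approx0.69\lambda$ |
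| Optimum, attained by the relay | $\ln R\sim\lambda$ | $R\to N_\kappa$ in law |

## 6. PROOFS

**Proof of Lemma 4.1:** Fix $V=v$. Suppose an ordering $\pi$ lists $i$ before $j$ although $v_i<v_j$, and let $\pi'$ exchange them. The difference $Q(\pi',x)-Q(\pi,x)$ is nonnegative when $x_i<x_j$, and it changes sign when $x_i$ and $x_j$ are exchanged.

The posterior density of $x$ is a symmetric function times $\exp(-\sum_l u(x_l)v_l)$. It is therefore at least as large at a point with $x_i<x_j$ as at the exchanged point. So $\pi'$ is at least as good as $\pi$ in posterior expectation. Finitely many such exchanges sort the list. □

**Proof of Theorem 5.1:** Put $u_i=1/w_i$. Call a finite function on $(0,\infty)^n$ a *transform* if it equals $\int e^{-\langle u,v\rangle}m(dv)$ for a positive measure $m$ on $[0,\infty)^n$. Nonnegative constants, $1/u_i$ and $1/(1+u_i)$ are transforms. By convolution, so are products of transforms.

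We claim that the probability of any outcome of a review is a transform multiplied by $\prod u_j$, where $j$ ranges over the items that lose. For a thumb the two probabilities are $1/(1+u_i)$ and $u_i/(1+u_i)$. For a comparison of items $1,\dots,k$ with $k\ge2$, item $i$ is picked with probability
$$\frac{\prod_{j\ne i}u_j}{e(u)},\qquad e(u)=\sum_{l\le k}\prod_{j\ne l}u_j .$$
The quadratic form $A(z)=\sum_{j<k}u_jz_j^2+u_k(\sum_{j<k}z_j)^2$ has determinant $e(u)$. Hence
$$e(u)^{-1/2}=\int_{\mathbb R^{k-1}}e^{-\pi A(z)}\,dz .$$
Since $A(z)$ is linear in $u$ with nonnegative coefficients, this is a transform, and so is its square. The claim follows.

A *transcript* $\tau$ records the reviews, their outcomes and the final ordering. It is almost surely finite, because there are at most $dn$ losses. Its probability $L_\tau(u)$ is the product of the outcome probabilities and the mechanism's choice probabilities, and the latter do not depend on $u$. Thus $L_\tau(u)$ is a transform times $\prod_iu_i^{d_i}$, where $d_i\le d$ counts the losses of item $i$. Since $1/u_i$ is a transform, there is a positive measure $m_\tau$ with
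$$L_\tau(u)\prod_iu_i^{-d}=\int e^{-\langle u,v\rangle}m_\tau(dv).$$

Sum over the countably many transcripts. As $\sum_\tau L_\tau=1$, uniqueness of Laplace transforms gives
$$\sum_\tau m_\tau=\nu,\qquad \nu(dv)=\prod_i\frac{v_i^{d-1}}{(d-1)!}\,dv .$$
So $m_\tau$ has a density $p_\tau\ge0$ with respect to $\nu$, and $\sum_\tau p_\tau=1$ almost everywhere. The law of $V$ is $\prod_iu_i^d\,e^{-\langle u,v\rangle}\nu(dv)$, so $L_\tau(u)=\mathbb E\,p_\tau(V)$. The required rule outputs $\tau$ with probability $p_\tau(V)$. The last assertion follows from Lemma 4.1. □

**Proof of Theorem 5.2:** Give item $i$ a sequence of $d$ independent exponential lives of mean $w_i$, and let $V_i$ be their sum. In a comparison, both items spend their current lives at the same rate, and the item whose life ends first loses. By memorylessness this generates the logistic model. In the relay, each encounter then eliminates the item with less total life remaining, and subtracts that amount from the other.

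Put $L=\ln n$, $\epsilon=L^{-3}$ and $U_i=V_i/(d\,\mathbb Ew_1)$. The $U_i$ are i.i.d. with mean 1 and second moment at most a constant $B$. Extend the sequence beyond $n$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and a Chernoff bound give
$$\Pr\big(U_1+\dots+U_m\le(1-\delta)m\big)\le e^{-\delta^2m/(2B)}.\tag{3}$$

*The leading ratings are separated.* Put $K=2d+4L=O(L^2)$. Then $\Pr(G_i>K)\le2^de^{-K/2}\le n^{-2}$. The gamma hazard rate is at most 1, so for $a\le K$,
$$\Pr\big(a<G_i<(1+5\epsilon)a\big)\le5\epsilon K\Pr(G_i>a).$$
Fix $s\le k$, and let $M_i$ be the $s$-th largest rating among the items other than $i$. Apply the last bound conditionally, with $a=M_i/w_i$. Exactly $s$ items satisfy $V_i>M_i$, so the decreasing order statistics satisfy
$$\Pr\big(V_{(s)}<(1+5\epsilon)V_{(s+1)}\big)\le1/n+5\epsilon Ks\to0.\tag{4}$$

*No tally is too large.* By (3) and a union bound, w.h.p. every block of $m\ge L^8/2$ consecutive items in $1,\dots,n$ has $U$-sum at least $(1-\epsilon)m$. On this event, every item $j$ has tally at most
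$$1+\max\{L^8/2,\ U_j/(1-\epsilon)\}.\tag{5}$$

*The leading tallies are large enough.* Choose $t$ with $n\Pr(U_1\ge t)=L$, and call $i$ *high* if $U_i\ge t$. W.h.p. at least $k$ items are high. The tail hypothesis gives
$$\Pr(U_1\ge L^8)\ge\Pr(G_1\ge d)\Pr(w_1\ge L^8\,\mathbb Ew_1)\ge ce^{-\sqrt L},$$
so $t\ge L^8$ for large $n$.

Condition on a value $U_i\ge t$ and put $m=\lfloor(1-2\epsilon)U_i\rfloor$. Suppose the incumbent met by $i$ has more than $\epsilon U_i\ge L^5$ normalized life left. Then for some $l\ge0$, the variable $U_{i-l-1}$ exceeds $L^5$ plus the sum of the $l$ variables that follow it. By (3) and Markov's inequality, this has probability at most
$$\sum_{l\ge0}\Big(\frac B{(L^5+l/2)^2}+\frac B{L^{10}}e^{-l/(8B)}\Big)=O(L^{-5}).$$
By Chebyshev's inequality, the event $U_{i+1}+\dots+U_{i+m}>(1+\epsilon)m$ has probability $O(L^{-2})$.

The expected number of high items is $L$, so w.h.p. neither event occurs for any high item. Also, w.h.p. $\max_{i\le n}U_i\le n^{2/3}$ and no high item is among the last $n^{2/3}$ arrivals. Since $(1+\epsilon)m<(1-\epsilon)U_i$, each high item then outlasts the incumbent and the next $m$ items. Its tally is at least $(1-2\epsilon)U_i-1$.

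Now let $i$ have one of the $k$ largest ratings. By (4) and (5), every item with a smaller rating has tally at most $1+(1-3\epsilon)U_i$. This is below the tally of $i$, because $\epsilon U_i\ge L^5$. The claim for the relay follows.

*Thumbs.* The number of thumbs-up before the $d$-th thumbs-down is negative binomial, and can be generated as a Poisson variable with mean $V_i$. W.h.p. $V_{(k)}\ge cL^8$. Given the ratings, the count of item $i$ differs from $V_i$ by more than $\epsilon\max(V_i,V_{(k)})$ with probability at most $2\exp(-\epsilon^2V_{(k)}/3)$. A union bound and (4) give the claim for the thumb count. Optimality follows from Theorem 5.1. □

**Proof of Theorem 5.3:** We have $J=\int_0^\lambda s/(d+s)\,ds$, so
$$\frac{\lambda^2}{2(d+\lambda)}\le J\le\frac{\lambda^2}{d+\lambda}.\tag{6}$$
Multiplying $\lambda$ by $\gamma$ multiplies $J$ by a factor between $\gamma$ and $\gamma^2$. We may therefore redefine $\lambda=\theta/\alpha$.

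The benchmark maximizes $Y_i=X_i+\xi_i$, where $\xi_i=\alpha^{-1}\ln(G_i/(d+\lambda))$. Put
$$M=\mathbb Ee^{\theta\xi}=\frac{\Gamma(d+\lambda)}{\Gamma(d)(d+\lambda)^\lambda}.$$
Stirling's formula gives $\ln M=-J-\frac12\ln(1+\lambda/d)+O(1/d)$. Let $\tilde P$ be the law of $\xi$ tilted by $e^{\theta\xi}/M$. Under it, $G$ is gamma with shape $d+\lambda$. By (1), for every real $s$ and every event $A$ determined by $\xi$,
$$n\Pr(Y>b-s)\ge e^{\theta s}M\,\tilde{\mathbb E}e^{-(s+\xi)^2/2},\qquad n\Pr(Y>b-s,\ A)\le e^{\theta s}M\tilde P(A).\tag{7}$$

(a) By (6), $J\to\infty$ and $\ln(1+\lambda/d)=o(J)$. Choose $s$ with $e^{\theta s}M=\sqrt J$. Then $\theta s\sim J$, and $s$ is bounded because $J\le\lambda$.

Since $\xi\to0$ in $\tilde P$-probability, the first bound in (7) tends to infinity. The $Y_i$ are independent, so $\max Y_i>b-s$ w.h.p. The second bound, applied at $s-(\ln J)/\theta$, shows that w.h.p. $\max Y_i\le b-s+(\ln J)/\theta$.

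Fix $0<\epsilon<1$. If $\theta|\xi|>\epsilon J$, then $|G/(d+\lambda)-1|\ge\epsilon J/(2\lambda)$. By Chebyshev's inequality and (6), this has $\tilde P$-probability at most $8/(\epsilon^2J)$. By (7), w.h.p. no item has both $Y_i>b-s$ and $\theta|\xi_i|>\epsilon J$.

Thus the benchmark's first item has score $b-(1+o(1))J/\theta$ in probability. For fixed $\gamma>0$, the number of scores above $b-\gamma J/\theta$ is binomial with mean $e^{\gamma J+O(1)}$, by (1). Hence $(\ln R^*)/J\to1$. Theorems 5.1 and 5.2 give the remaining assertions.

(b) By (2), the two largest scores satisfy $\theta(b-X_{(j)})\to\ln\rho_j$ jointly in law.

Suppose $d/\lambda^2\to\infty$. Then $M\to1$, and $\theta\xi\to0$ in probability under both laws. Fix $T,\epsilon>0$. W.h.p. the best item has $\theta|\xi|\le\epsilon$, and by (7) so does every item with $Y>b-T/\theta$. The benchmark is then correct whenever
$$\theta(b-X_{(1)})<T-\epsilon\quad\text{and}\quad\theta(X_{(1)}-X_{(2)})>2\epsilon .$$
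Letting $T\to\infty$ and $\epsilon\to0$ gives $\Pr(R^*=1)\to1$. Apply this with $\min(d,\lfloor\ln^2n\rfloor)$ lives and use Theorem 5.2.

Conversely, suppose $\lambda\ge c\sqrt d$ along a subsequence. Let $G$ and $G'$ be the gamma variables of the best and second-best items. The probability that $c\sqrt d\ln(G'/G)>1$ is positive for each $d$, and has a positive limit by the central limit theorem. It is therefore bounded away from zero. The independent event $\theta(X_{(1)}-X_{(2)})<1$ has a positive limiting probability. Together these events force $R^*>1$, and Theorem 5.1 completes the proof. □

**Proof of Theorem 5.4:** An item of score $x$ loses to a fresh item with probability $\ell(x)=\bar\Phi(\sqrt\kappa\,x)$. We first record that
$$\frac{\ell(x(q))}{\ell(b)}\to q^\kappa\ \text{ for fixed }q>0,\qquad\frac{\ell(x(q))}{\ell(b)}\ge q^\kappa\ \text{ for }1\le q<n.\tag{8}$$
The limit follows from (2). For the inequality, integrate $\sqrt\kappa\,h(\sqrt\kappa s)\ge\kappa h(s)$ from $x(q)$ to $b$. This pointwise bound holds for $s\le0$ because $h$ increases, and for $s>0$ because $h(s)/s$ decreases.

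Fix $T\ge1$ and put $y_0=\kappa b-\sqrt b$. For fixed $q$,
$$\int_{y_0}^{x(T)}\varphi(y)f(y-x(q))\,dy\sim\ell(x(q)).\tag{9}$$
To see this, write $\ell(x)=\Pr(X+Z>x)$ with $Z\sim N(0,\alpha^{-2})$ independent of $X$. Given this event, $X+Z=x+o(1)$ in probability as $x\to\infty$. Also $X-\kappa(X+Z)$ is a fixed normal variable independent of $X+Z$. So for $x=x(q)$, conditionally $X=\kappa b+O(1)$ in probability, which gives (9).

Call $i$ *top* if $q_i\le T$, and let $S$ be the set of top items. Its size converges in law to Poisson$(T)$. Given $S$, the top values $q_i$ are independent and uniform on $[0,T]$. The other scores are independent normals conditioned to lie below $x(T)$.

(a) *A simulator.* For $i\in S$, let $V_i$ be exponential with rate $u_i=q_i^\kappa$. The simulator sees $S$ and these $V_i$. It generates the other scores itself and answers comparisons as follows.

- Two non-top items are compared with the true probabilities.
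- Two top items are compared by a fair coin.
- A top item always beats a non-top item of score $y<y_0$.
- When a top item meets a non-top item of score $y\ge y_0$, put
$$p=f(y-b),\qquad a=-\ln(1-p),\qquad\beta=\min\Big\{1,\frac{b-y}{(1-\kappa)b}\Big\}.$$
Draw $A\ge0$ with $\mathbb Ee^{-uA}=e^{-au^\beta}$ for all $u>0$. This is a one-sided stable variable, or a constant if $\beta=1$. Subtract $A$ from the top item's remaining life, which starts at $V_i$. The top item loses if the result is negative.

In the last case, memorylessness shows that the conditional loss probability is $1-\exp(-au_i^\beta)$.

*The simulator is accurate.* Fix $|S|$ and the top values $q_i$. Since $h(z)=z+O(1)$ for $z\ge0$, equation (2) gives, uniformly over $y_0\le y<x(T)$,
$$\ln\frac{f(y-x(q_i))}{p}=\frac{\alpha^2(b-y)}b\ln q_i+o(1)=\beta\ln u_i+o(1).$$
Also $1-\exp(-au_i^\beta)\sim pu_i^\beta$ uniformly. Indeed, $u_i^\beta\to1$ uniformly when $b-y\le\sqrt b$, and $a\to0$ uniformly otherwise. So in the last case the true and simulated loss probabilities agree up to a uniform factor $1+o(1)$.

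Couple the two processes review by review, with the same non-top scores. The probability that they ever differ is at most the expected sum, along the true process, of the absolute differences between their outcome probabilities. Comparisons in the last case contribute $o(1)$ times the expected number of losses of top items, which is at most $|S|$. There are at most $|S|$ comparisons between top items, and each contributes $o(1)$ by (2).

The remaining contribution is the expected number of top items that lose to a score below $y_0$. Condition on $S$, the top scores and the transcript so far, and suppose top item $i$ next meets non-top item $j$. Item $j$ has never lost. Hence the likelihood of the transcript is nondecreasing in $X_j$, and remains so when the other non-top scores are integrated out.

The conditional density of $X_j$ is therefore $\varphi(y)\mathbf 1\{y<x(T)\}$ times a nondecreasing function. By (9), the probability that $j$ wins and $X_j<y_0$ is at most $o(1)$ times the probability that $j$ wins, uniformly over transcripts. Since $i$ loses at most once, this contribution also sums to $o(1)$.

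*Conclusion.* These errors are uniform over mechanisms. By dominated convergence they remain $o(1)$ after averaging over $|S|$ and the top values. The simulated champion depends on the top scores only through the $V_i$. By Lemma 4.1, its chance of being among the best $r$ members of $S$ is at most that of the member with the largest $V_i$. Let $n\to\infty$ and then $T\to\infty$. The probability that $|S|<r$ vanishes, and the bound tends to $\Pr(N_\kappa\le r)$.

(b) Extend the item sequence beyond $n$ and draw an outcome for every pair in advance. Let $H_i$ be the number of consecutive items $i+1,i+2,\dots$ that $i$ beats. Its tally is at most $H_i+1$. Its tally is at least $H_i$ if it becomes the incumbent and $i+H_i\le n$.

Put $\Lambda=1/\ell(b)=n^{\kappa+o(1)}$. Since $\Pr(H_i\ge m\mid X_i)=(1-\ell(X_i))^m$, inequality (8) gives, for $z>0$,
$$\Pr(\text{some non-top item has }H_i\ge z\Lambda)\le\int_T^\infty e^{-zq^\kappa}dq.\tag{10}$$

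Summing over the possible arrival times, the incumbent at any given time has score above $x$ with probability at most $\mathbb E[\mathbf 1\{X>x\}/\ell(X)]$. This tends to zero as $x\to\infty$, because $\kappa<1$. The incumbent is independent of the arriving item. So w.h.p. every top item becomes the incumbent.

W.h.p. the positions of the top items are more than $\sqrt{n\Lambda}$ away from each other and from $n$. Given such positions and the top scores, the runs $H_i$ for $i\in S$, truncated at $\lfloor\sqrt{n\Lambda}\rfloor$, involve disjoint blocks of non-top items. They are independent truncated geometric variables, with parameters $(1+o(1))q_i^\kappa/\Lambda$ by (8) and (9).

Hence the top tallies, divided by $\Lambda$, converge jointly to $E_iq_i^{-\kappa}$. Taking $z$ small and then $T$ large in (10) shows that the champion is a top item with probability arbitrarily close to one. This proves (b).

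(c) Given the scores, the thumb counts are independent geometric variables with parameters $\bar\Phi(\alpha X_i)$. The expected bandwidth $\mathbb E[1/\bar\Phi(\alpha X)]$ is finite for $\alpha<1$. Estimates (8) and (10) hold for these counts with $\alpha^2$ in place of $\kappa$, which gives the limit law.

Finally, $N_\kappa=1$ means that $E_j/E_1<(\rho_j/\rho_1)^\kappa$ for all $j>1$. When $\kappa$ increases, this event grows by a set of positive probability, and $\alpha^2>\kappa$. □

**Proof of Theorem 5.5:** We use these standard facts about a log-concave density $g$ on $\mathbb R$ with mean $a$ and variance $v$ [13, 18].

- Convolution of log-concave functions preserves log-concavity.
- If $-(\ln g)''\ge1$, then $v\le1$.
- The mass outside $a\pm t\sqrt v$ is at most $e^{1-t}$.
- The density at the $p$-quantile is concave in $p$, so $g\ge\frac14\sup g$ between the quartiles.

Also, every density satisfies $v(\sup g)^2\ge1/12$.

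Put $\psi=-\ln f$. In both models $0<\psi''\le C$, and $-\psi'$ decreases strictly to zero. Moreover $f'>0$, and $f'(y)$ and $|f''(y)|$ are at most $Ce^{-c|y|}$, where we may take $c\le1/2$.

*Step 1: the recursion.* Let $W_j$ be the score of the winner of $j$ rounds. Write $g_j$, $a_j$ and $v_j$ for its density, mean and variance. Then
$$g_0=\varphi,\qquad g_{j+1}=2F_jg_j,\qquad F_j(x)=\mathbb Ef(x-W_j).$$
Each $F_j$ is log-concave. Also $-(\ln F_j)''\le C$, since $e^{Cx^2/2}F_j(x)$ is a mixture of log-convex functions. Thus $1\le-(\ln g_j)''\le1+Cj$, and so
$$\frac c{1+j}\le v_j\le1,\qquad c\le\sup g_j\le C\sqrt{1+j}.\tag{11}$$

Define $m_j$ by $F_j(m_j)=1/2$. Then $m_0=0$. The $m_j$ are nondecreasing, because $g_{j+1}/g_j$ is increasing. The number $m_j$ is the median of $W_j$ plus independent centered noise with distribution function $f$, so $|m_j-a_j|\le C$.

Let $D$ be the difference of two independent copies of $W_j$. We have $\mathbb ED^2=2v_j$ and $\mathbb ED^4\le Cv_j^2$. The Paley–Zygmund inequality gives
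$$a_{j+1}-a_j=\tfrac12\mathbb E[D(2f(D)-1)]\ge c\,\mathbb E\min(D^2,1)\ge cv_j .$$
Put $\tau(x)=\#\{j\ge0:m_j\le x\}$. Summing the last inequality and using (11), we get, for $x\ge0$,
$$\tau(x)\le e^{C(1+x)},\qquad\sum_{j:\ m_j\in[x,x+1]}v_j\le C.\tag{12}$$

*Step 2: replacing each opponent by a point.* Taylor expansion about $a_j$ and the tail bound give
$$|F_j(x)-f(x-a_j)|\le Cv_je^{-c|x-a_j|}.$$
Taking $x=m_j$ improves $|m_j-a_j|\le C$ to $|m_j-a_j|\le Cv_j$, since $f'$ is bounded below on compact sets. Therefore $|F_j(x)-f(x-m_j)|\le Cv_je^{-c|x-m_j|}$.

Fix $A\ge0$. If $m_j\le x+A$, both $F_j(x)$ and $f(x-m_j)$ are bounded below by a positive constant depending on $A$. With (12), this gives
$$\sum_{j:\ m_j\le x+A}|\ln F_j(x)-\ln f(x-m_j)|\le C_A.\tag{13}$$

*Step 3: an equation for $\tau$.* For fixed $x\ge0$, the sequence $g_j(x)$ rises while $m_j\le x$ and then falls. Its maximum is $P(x)=g_{\tau(x)}(x)$.

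Let $\zeta$ have density $K=-\psi'/\ln2$ on $[0,\infty)$, so that $\mathbb E\zeta=C_f$. For $t\ge0$ we have $\ln(2f(t))=\ln2\cdot\Pr(\zeta\le t)$. The recursion and (13) give
$$\ln P(x)=-x^2/2+\ln2\cdot\mathbb E\tau(x-\zeta)+O(1).\tag{14}$$

We bound $P$ from both sides. Since $g_{j+1}\le2g_j$, the median of $g_{j+1}$ is at most the upper quartile of $g_j$. The medians start at 0 and tend to infinity. So each $x\ge0$ lies between the median and the upper quartile of some $g_j$, and $P(x)\ge c$.

In the other direction, (11) and (12) give $\ln P(x)\le C(1+x)$. Then (14) and the monotonicity of $\tau$ give $\tau(x)\le C(1+x^2)$. A second use of (11) gives $\ln P(x)=O(\ln(2+x))$. Hence
$$\ln2\cdot\mathbb E\tau(x-\zeta)=x^2/2+O(\ln(2+x)).\tag{15}$$

*Step 4: solving the equation.* Put $\Delta(x)=\tau(x)\ln2-x^2/2$ for $x\ge0$, and $\Delta(x)=0$ for $x<0$. By (15),
$$\mathbb E\Delta(x-\zeta)=C_fx+O(\ln(2+x)).\tag{16}$$
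For $x,y\ge0$, the monotonicity of $\tau$ and (15) give
$$\Delta(x)\ge-C\ln(2+x),\qquad\Delta(x+y)\ge\Delta(x)-y(x+y).\tag{17}$$
In (16), apply the first bound on $\{\zeta>1\}$ and the second on $\{\zeta\le1\}$. This yields $\Delta(x-1)\le Cx$ for $x\ge1$. So $\delta(x)=\Delta(x)/(1+|x|)$ is bounded, and (16) gives $\mathbb E\delta(x-\zeta)\to C_f$ as $x\to\infty$.

We now use Wiener's Tauberian theorem [16, Theorem 9.7]. It states that if $\delta$ is bounded and measurable, $K$ is integrable with a nowhere vanishing Fourier transform, and $(K*\delta)(x)\to a\int K$ as $x\to\infty$, then $(K_1*\delta)(x)\to a\int K_1$ for every integrable $K_1$. Our kernel qualifies: $\int K=1$, and for $t\ne0$,
$$\int_0^\infty K(y)\sin(ty)\,dy=\frac1t\int_0^\infty(1-\cos ty)(-K'(y))\,dy\ne0 .$$

So for each $\eta>0$, the averages of $\delta$ over $[x-\eta,x]$ and $[x,x+\eta]$ tend to $C_f$. By (17), $\delta(x)$ is at least the first average minus $\eta+o(1)$, and at most the second plus $\eta+o(1)$. Thus $\delta(x)\to C_f$, that is,
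$$\tau(x)\ln2=(x+C_f)^2/2+o(x).\tag{18}$$
Inverting gives $m_k=\sqrt{2k\ln2}-C_f+o(1)$.

*Step 5: concentration.* Fix $0<\epsilon<A$, and suppose $\epsilon\le|x-m_k|\le A$. The ratio $g_k(x)/P(x)$ is a product over the rounds $j$ between $k$ and $\tau(x)$. Its factors are $1/(2F_j(x))$ if $x>m_k$, and $2F_j(x)$ if $x<m_k$. Each factor is at most 1.

By (18), at least $c\epsilon m_k$ of these rounds have $|x-m_j|\ge\epsilon/2$. Hence (13) gives
$$\ln g_k(x)\le O(\ln m_k)-c_\epsilon m_k\to-\infty$$
uniformly in this range. The variables $W_k-m_k$ are tight, so they tend to zero in probability.

The rank statement follows from (1), since for fixed $s>0$ the number of scores above $b-s$ is binomial with mean $e^{\theta s+O(1)}$. The logistic constant follows from $\int_0^\infty\ln(1+e^{-y})\,dy=\pi^2/12$. □

## 7. RELATED WORK

The forum model, the four criteria, and the knockout and queue mechanisms are taken from Das Sarma et al. [7]. They also ask for a theory of multiway comparisons. Theorems 5.1 and 5.2 give one for pick-the-best reviews in the logistic model with limited losses.

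Knockout design has a long history. Maurer [14] proved that balanced brackets are the best knockout plans when one player is stronger and all others are equal. Adler et al. [1] bound winning probabilities for general Bradley–Terry strengths, and conjecture that the balanced format is best among formats with random pairings. Their conjecture concerns the last survivor in that restricted class, and our results do not decide it. Ryvkin and Ortmann [17] compare particular formats with random abilities, analytically and by simulation. Ben-Naim, Redner and Vazquez [3] derive power laws for the winner's rank when upsets have a constant probability. The recursion that opens our proof of Theorem 5.5 appears in Baek et al. [2]. We know of no earlier determination of the constant $C_f$, or of the optimum over all adaptive elimination mechanisms with random scores.

Noisy selection and active ranking are usually studied with a bound on the total number of comparisons [9, 10, 11]. An item may then lose any number of times, so those results address a different constraint. Shah et al. [20] compare ordinal and cardinal measurements through minimax estimation rates. Theorem 5.1 is instead an exact comparison of experiments in the sense of Blackwell [5].

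Several of our ingredients are borrowed. Representing Bradley–Terry matches by exponential lifetimes is the idea behind the gladiator game of Kaminsky, Luks and Nelson [12]. The Gaussian integral used for multiway comparisons is an instance of the determinant method treated by Scott and Sokal [19]. Keeping the winner in play is a familiar schedule, used for dueling bandits by Chen and Frazier [6]. Sampling until a set number of failures is used by Berry et al. [4] for bandits with infinitely many arms.

## 8. CONCLUSIONS

In the logistic model, $d$ losses per item reveal at most one gamma rating per item. Under the hypotheses of Theorem 5.2, the relay recovers the top of the resulting order. For normal scores this gives the first-order tradeoff between lives and log-rank. With one life and normal scores, the relay's champion is asymptotically optimal among pairwise mechanisms under both noise models, and the knockout's is not.

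Apart from Theorem 5.1, these results are asymptotic. Their natural parameter $\sqrt{\ln n}$ grows slowly, so we make no claim about the size of the relay's advantage in a small forum. We have not determined the optimum in the erf model with two or more lives. Nor have we determined it for bounded score distributions, where Theorem 5.1 applies but Theorem 5.2 does not.
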